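# Locating and Containing Susceptible-Infected Cascades in Sparse Networks: Sharp Bounds on Infections and Quarantine Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Susceptible-Infected cascade starts at one of $n$ vertices of a bounded-degree network and is seen only through random, unreliable tests. Sridhar, Routtenberg and Poor showed that, under a condition on the growth of neighborhoods, it can be enclosed in a set of $\mathrm{poly}\log n$ vertices. We give a procedure that needs no such condition, stops after $O(\log n)$ infections, and encloses all of them in a set of $(\log n)^{1+o(1)}$ vertices. The $o(1)$ term is optimal to first order. We also determine the cost of weak testing. Let $I$ be the information in one observation. When the transmission rates are known only to lie in an interval, the minimax number of infections is $\exp(\Theta(\log^2(1/I)))\log n$. On the $\Delta$-regular tree with equal rates, it has exact order $(I^{-1}\sqrt{\log(e/I)})^{(1+\sqrt{\Delta-1})/2}\log n$.

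## I. Introduction

An authority that wants to end an outbreak by quarantine must choose when to act and whom to isolate. Waiting lets the outbreak grow. Acting early means isolating many healthy individuals, since one missed case can restart the epidemic. The two costs to control are therefore the number of infections at the time of the decision and the size of a set that contains them all.

Sridhar, Routtenberg and Poor [1] studied this problem for a Susceptible-Infected (SI) process on a graph of maximum degree $\Delta$, with $n$ possible sources. In each round, each vertex is tested with probability $p$, and each test errs with probability $\epsilon$. Put $I=p(1-2\epsilon)^2$. Their main theorem gives a procedure that stops by the time a slowly expanding ball around the source has accumulated volume $15I^{-1}\log n$, and that returns a set containing the cascade. If all neighborhoods grow at polynomially comparable rates, this set has at most $\log^c n$ vertices. On regular trees their exponent is at least $108\Delta\log\Delta>355$. They prove no converse, and they leave the study of optimal estimators open.

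We give a procedure that retains all three guarantees of their main theorem, with 4 in place of 15, and we bound both costs sharply.

- **Quarantine size.** On every bounded-degree graph, our output contains the cascade and has at most
$$(\Delta-1)^{(1+o(1))\log\log n/\log\log\log n}\,\log n$$
vertices. On the regular tree, no procedure can lower the constant 1 in the exponent, whenever it stops.
- **Infections in general graphs.** On every bounded-degree graph, at most $\exp(K\log^2(e/I))\log n$ vertices are infected when we stop, where $K$ does not depend on $I$. Some graphs of maximum degree 3, with unknown rates, force this quasi-polynomial dependence on $1/I$ for every procedure.
- **Infections in trees.** On regular trees with equal rates, our stopping time is optimal up to an additive constant that does not depend on $I$. The optimal number of infections grows like $I^{-(1+\sqrt{\Delta-1})/2}$, times an explicit logarithmic factor.

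If the source determined the spread, order $I^{-1}\log n$ infections would suffice on a tree. The last two results show that uncertainty about the spread makes weak testing much more expensive than that.

### A. Related work

The model, and the idea of scoring a candidate on an expanding ball, come from [1]. To our knowledge, that paper has the best published guarantees for this model. It builds on work of Sridhar and Poor [2], who treated deterministic cascades on regular trees and lattices. They proved converses by weighing the available evidence against the entropy $\log n$ of the source. Zou, Veeravalli, Li and Towsley [3] and Cai and Wang [4] study the detection of spreading changes. Hoffmann and Caramanis [5] show that test errors can greatly increase the budget needed to cure an epidemic. Source estimation from a noiseless snapshot goes back to Shah and Zaman [6].

Several of our tools come from cluster detection. Scans over connected sets and space-time regions were analyzed by Arias-Castro, Candès and Durand [7], and components of thresholded data by Arias-Castro and Grimmett [8]. Arias-Castro, Candès, Helgason and Zeitouni [9] detect a hidden path with weighted averages. They obtain lower bounds from the overlap of two independent paths, drawing on Benjamini, Pemantle and Peres [10], and we use both techniques. The ingredients specific to this paper are a scan that guesses the past of the cascade and averages over its future, a sharp overlap estimate for SI processes on trees, and the constructions behind the converses.

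### B. Paper organization

Section II fixes notation. Section III describes the model and the procedure. Section IV states the guarantees and their converses, and Section V concludes. All proofs are in the appendices.

## II. Notation

Logarithms are natural. As in [1], the graph $G=(V,E)$ is infinite and connected. Its degrees are at most $\Delta$, where $\Delta\ge3$. For $S\subseteq V$ and real $x\ge0$, let $\mathcal N_S(x)$ be the set of vertices within distance $x$ of $S$. Counting paths, and using that $G$ is infinite, gives
$$|\mathcal N_S(x+y)|\le3(\Delta-1)^{\lceil y\rceil}|\mathcal N_S(x)|,\qquad|\mathcal N_v(x)|\ge x.\tag{1}$$
A vertex lies in at most $(e\Delta)^m$ connected sets of size $m$ [11, Lemma 2.1]. A *site* is a pair $(w,j)\in V\times\mathbb Z_{\ge0}$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $\Delta$, on the rate bounds $\lambda_{\min},\lambda_{\max}$, and, in the converses, on a lower bound $\epsilon_0$ for $\epsilon$. **They never depend on $I$.** The symbols $O(\cdot)$, $o(\cdot)$ and "with high probability" (w.h.p.) refer to $n\to\infty$ with these parameters and $p,\epsilon$ fixed. They are uniform in the graph, the rates, the candidate set and the source.

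## III. Models and Methods

### A. Cascade model

The source $v^*$ belongs to a known set $U$ of $n$ vertices. Each edge $e$ has a rate $\lambda_e\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ and an independent $\mathrm{Exp}(\lambda_e)$ weight. The infected set $\mathcal C(t)$ consists of the vertices joined to $v^*$ by a path of weight at most $t$. This is the first-passage representation of the SI process [12]. By the strong Markov property, the process restarts from its current state with fresh weights at any stopping time of the cascade.

Let $\sigma$ be the first time at which $|\mathcal C(t)|\ge\log n$. Following [1], define
$$\alpha=\frac{\lambda_{\min}}{12\log\Delta},\qquad\beta=3\Delta\lambda_{\max},\qquad f_v^\alpha(t)=\sum_{j=0}^t|\mathcal N_v(\alpha j)|,$$
and let $F_v^\alpha(z)$ be the least integer $t$ with $f_v^\alpha(t)\ge z$. We need the following uniform version of [1, Proposition 1].

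**Proposition 1.** *Let $\mathcal E_h$ be the event that $\mathcal N_{v^*}(\alpha t)\subseteq\mathcal C(t)\subseteq\mathcal N_{v^*}(\beta t)$ for all integers $t\ge h$. Then $\mathbb P(\mathcal E_h^c)\le Ke^{-ch}$.*

### B. Observation model

Fix $p\in(0,1]$ and $\epsilon\in(0,1/2)$. Given the cascade, each site independently produces an observation $Y_w(j)$. If $w\in\mathcal C(j)$, it equals $+1,-1,0$ with probabilities $p(1-\epsilon),\ p\epsilon,\ 1-p$. We call this law $Q^+$. At a healthy site the signs are reversed, and the law is $Q^-$. Put
$$\delta=1-2\epsilon,\qquad I=p\delta^2.$$

A *procedure* chooses an integer stopping time $T$ from the observations, possibly using independent randomness. It then outputs a vertex $\widehat v$ and a set $\widehat{\mathcal C}$. It knows $G,U,p,\epsilon,\lambda_{\min},\lambda_{\max}$, but not the individual rates.

### C. Deciding when to stop

For large $n$, set $\Lambda=\log\log n$, $\rho_n=\Lambda/\log\Lambda$, and
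$$h=\lceil\log^3\Lambda\rceil,\quad k=\Big\lceil\frac{\Lambda}{\log^2\Lambda}\Big\rceil,\quad r=\Big\lceil\frac{\Lambda}{\log\Lambda-5\log\log\Lambda}\Big\rceil,\quad t_0=\Big\lceil\frac{\Lambda}{\sqrt{\log\Lambda}}\Big\rceil.$$
Then $h\ll k\ll r\sim\rho_n\ll t_0\ll\Lambda$ and $kh\ge\Lambda\log\Lambda$.

We first split the data. At each site, a fair coin sets $(Y',Y'')$ equal to $(Y,0)$ or $(0,Y)$. The stopping rule uses only $Y'$.

A *template* is a finitely supported function $\theta$ from sites to $[0,1]$, together with a threshold $\tau_\theta$. Its *deadline* $t_\theta$ is the last time in its support. Its *footprint* $V_\theta$ is the set of vertices in its support. Its score is
$$Z_\theta=\sum_{(w,j)}\Big[\delta\,\theta(w,j)\,Y'_w(j)+\delta^2\Big(\theta(w,j)-\tfrac12\theta(w,j)^2\Big)|Y'_w(j)|\Big].$$
The template *fires* if $Z_\theta\ge\tau_\theta$. We use two kinds of template.

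*Cones.* For $v\in U$, let $\theta(w,j)=\mathbf 1\{w\in\mathcal N_v(\alpha j)\}$ for $0\le j\le F_v^\alpha(4I^{-1}\log n)$. The threshold is $2\log n$.

*Forecasts.* For a finite set $S$, define
$$\pi_S(w,j)=\mathbb P\big(\mathrm{Poi}(\lambda_{\min}j)\ge\mathrm{dist}(w,S)\big)\,\mathbf 1\{w\in\mathcal N_S(\beta j)\},\qquad\Psi_S(L)=\sum_{j=0}^L\sum_w\pi_S(w,j)^2.$$
Put $\kappa=3+\log\Delta$ and
$$L(S)=\min\{L\in\mathbb Z_{\ge0}:I\,\Psi_S(L)\ge2\kappa|S|\}.$$
Since $\Psi_S(L)\ge(L+1)|S|$, we have $L(S)\le L_0:=\lceil2\kappa/I\rceil$. The forecast $(S,s)$ is the template $\theta(w,s+j)=\pi_S(w,j)$ for $0\le j\le L(S)$, with threshold $\kappa|S|$. We allow every integer $s\ge0$ and every connected $S$ that meets $U$ and satisfies
$$\log n\le|S|\le M:=33\,\Delta^{\lceil\beta(L_0+1)\rceil}\lceil\log n\rceil.$$

Let $\Theta$ consist of the cones and forecasts with deadlines in $[t_0,\log^2n]$. The stopping time $T$ is the earliest deadline of a firing template in $\Theta$, and $\widehat\theta$ is one such template. If none fires, we stop at time $\lceil\log^2n\rceil$ with arbitrary output.

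**Remark 1.** A forecast guesses that $\mathcal C(s)=S$, and its threshold pays for the entropy of that guess. It then weights later observations by a lower bound on their probability of infection. Thus it collects evidence from later infections without paying to identify them.

### D. From the alarm to the full cascade

A *block* is a connected set of $k$ vertices. A block $B$ is *positive at time $t$* if
$$\sum_{w\in B}\ \sum_{t-h<j\le t}Y''_w(j)\ge\frac{p\delta kh}{4}.$$
Let $D$ be the union of the blocks that are positive at time $T$. Let $D_0$ be the union of the connected components of $D$ that meet $\mathcal N_{V_{\widehat\theta}}(r)$. We output
$$\widehat{\mathcal C}=\mathcal N_{D_0}(r)$$
and any $\widehat v\in D_0\cap U$. If this intersection is empty, $\widehat v$ is arbitrary.

**Remark 2.** The shape of the blocks matters. Their space-time volume $kh$ must exceed $\Lambda$ to make the tests reliable. The conditions $k=o(\rho_n)$ and $\log h=o(\log\Lambda)$ then give the optimal constant in the quarantine radius.

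## IV. Performance Analysis

### A. Guarantees on general graphs

**Theorem 1.** *For every $G$, every choice of rates and every source $v^*\in U$, the following hold w.h.p.*

1. *$T\le F_{v^*}^\alpha(4I^{-1}\log n)$, and $T\le s+L(\mathcal C(s))$ for every integer $s\ge\sigma$.*
2. *$\mathrm{dist}(v^*,\widehat v)\le(\alpha+\beta)T$.*
3. *$|\mathcal C(T)|\le\exp\big(K\log^2(e/I)\big)\log n$.*
4. *$\mathcal C(T)\subseteq\widehat{\mathcal C}\subseteq\mathcal N_{\mathcal C(T)}\big((1+o(1))\rho_n\big)$. In particular,*
$$|\widehat{\mathcal C}|\le(\Delta-1)^{(1+o(1))\rho_n}\log n=(\log n)^{1+o(1)}.$$

The first bound in Item 1, Item 2 and the first inclusion in Item 4 give the three conclusions of [1, Theorem 1], with a smaller constant. The remaining assertions control the two costs, without the growth condition of [1, Corollary 1].

Item 3 comes from applying Item 1 at many scales. If the cascade grows by a factor of $K/I$ in some interval, then a forecast fires within a constant multiple of the length of that interval. Hence each such burst of growth uses up a constant fraction of the remaining time, and there can be only $K\log(e/I)$ bursts.

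Since $\widehat{\mathcal C}$ follows the shape of the cascade, almost all of it is infected when $G$ is a lattice.

**Corollary 1.** *If $G=\mathbb Z^\ell$ and all rates are equal, then $|\widehat{\mathcal C}|/|\mathcal C(T)|\to1$ in probability.*

### B. Converse results

In this subsection $v^*$ is uniform on $U$, and $\epsilon\ge\epsilon_0$ for a fixed $\epsilon_0>0$. We say that a procedure *locates* the cascade if $T<\infty$, $v^*\in\widehat{\mathcal C}$ and $|\widehat{\mathcal C}|\le\sqrt n$. This is a much weaker requirement than Theorem 1 meets.

**Theorem 2.** *Let $G$ be the $\Delta$-regular tree, let $\lambda_{\min}=\lambda_{\max}=\lambda$, and let $U$ be any set of $n$ vertices. Put*
$$J=\frac{\sqrt{\log(e/I)}}{I},\qquad\gamma=\frac{1+\sqrt{\Delta-1}}2,\qquad L_*=\frac{\log J}{2\lambda(\sqrt{\Delta-1}-1)}.$$

1. *The procedure of Section III satisfies $T\le\sigma+L_*+K$ and $|\mathcal C(T)|\le KJ^\gamma\log n$ w.h.p.*
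2. *Every procedure, w.h.p., either fails to locate the cascade or satisfies both $T\ge\sigma+L_*-K$ and $|\mathcal C(T)|\ge cJ^\gamma\log n$.*
3. *For every procedure and every fixed $\eta\in(0,1)$,*
$$\mathbb P\Big(\mathcal C(T)\subseteq\widehat{\mathcal C},\ \ |\widehat{\mathcal C}|\le(\Delta-1)^{(1-\eta)\rho_n}\log n\Big)\to0.$$

The exponent $\gamma$ is a ratio of two growth rates. One cascade grows at rate $\lambda(\Delta-2)$, while the overlap of two independent cascades grows at rate $2\lambda(\sqrt{\Delta-1}-1)$. Weak tests can exploit only the overlap. Item 3 holds because, within a single round, the cascade sends out a few paths of length nearly $\rho_n$ that leave no trace in the data.

General graphs can be much harder than trees.

**Theorem 3.** *Suppose $\lambda_{\min}<\lambda_{\max}$. There are constants $c,I_0>0$ such that, if $I\le I_0$ and $n$ is large enough, the following holds. There exist a graph of maximum degree 3, a set $U$ of size $n$, and a prior on rates in $\{\lambda_{\min},\lambda_{\max}\}$, under which every procedure satisfies*
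$$\mathbb P\Big(\text{it locates the cascade and }|\mathcal C(T)|\le e^{c\log^2(1/I)}\log n\Big)\le I.$$

So Item 3 of Theorem 1 is minimax optimal up to the constant $K$.

## V. Conclusion

We have determined the worst-case quarantine size, to first order in the exponent of its overhead, and the dependence of the infection count on the strength of testing. The results are asymptotic. The family $\Theta$ has polynomial size for fixed parameters, but the degree of the polynomial is large, and the procedure of [1] is much cheaper to run. We have not optimized the source error. It also remains open whether a polynomial dependence on $1/I$ is achievable on all bounded-degree graphs when every rate is known.

## Appendix A. Growth of the Cascade

Each weight has density at most $\lambda_{\max}$. Hence a path $P$ with $i\ge1$ edges satisfies
$$\mathbb P(\mathrm{weight}(P)\le u)\le\frac{(\lambda_{\max}u)^i}{i!}\le\Big(\frac{e\lambda_{\max}u}{i}\Big)^i.\tag{2}$$

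*Proof of Proposition 1.* A Chernoff bound along a shortest path shows that a vertex of $\mathcal N_{v^*}(\alpha t)$ is healthy at time $t$ with probability at most $2^{\alpha t}e^{-\lambda_{\min}t/2}$. There are at most $3\Delta^{\alpha t}$ such vertices, so the first inclusion fails with probability at most $3e^{-\lambda_{\min}t/3}$. By (2), the second fails with probability at most $\sum_{i>\beta t}(e/3)^i$. Sum over $t\ge h$. ∎

**Lemma 1.** *Start the cascade from a finite set $S$, and let $0\le u\le L_0+1$. With probability $1-O(1/|S|)$, we have $|\mathcal C(u)|\le11|\mathcal N_S(\beta u)|$.*

*Proof.* Let $N$ count the paths from $S$ with more than $\beta u$ edges and weight at most $u$. Then $|\mathcal C(u)|\le|\mathcal N_S(\beta u)|+N$, and (2) gives
$$\mathbb EN\le|S|\sum_{i\ge1}(e/3)^i<9.7|S|.$$
Write $q_i=(\lambda_{\max}u)^i/i!$. The indicators of two paths of lengths $i,i'$ are independent unless the paths meet, and their covariance is always at most $\sqrt{q_iq_{i'}}$. A path of length $i$ meets at most $(i+1)(i'+1)\Delta^{i'}$ paths of length $i'$. Therefore
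$$\mathrm{Var}\,N\le|S|\Big(\sum_i(i+1)\Delta^i\sqrt{q_i}\Big)^2=O(|S|).$$
Chebyshev's inequality gives $N\le10|S|$ with the stated probability. ∎

**Lemma 2.** *W.h.p., $\mathcal C(t)\subseteq\mathcal N_{\mathcal C(t-h)}(r)$ for all $t\ge h$ such that $|\mathcal C(t)|\le M$.*

*Proof.* Restart the process at each of the first $M$ infections. By (2), the probability that one of these $M$ vertices begins a chain of $r$ transmissions, completed within time $h$ of its own infection, is at most $M(e\Delta\lambda_{\max}h/r)^r$. This tends to zero, because $\log M=\Lambda+O(1)$ and
$$r\log\frac{r}{e\Delta\lambda_{\max}h}\ge r\big(\log\Lambda-4\log\log\Lambda-O(1)\big)\ge\Lambda+r\big(\log\log\Lambda-O(1)\big).$$
Suppose there is no such chain, and follow the transmissions backward from any $w\in\mathcal C(t)$. Within $r$ steps we reach either $v^*$ or a vertex infected before time $t-h$. ∎

## Appendix B. Properties of the Scores

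Write $x(w,j)=\mathbf 1\{w\in\mathcal C(j)\}$. Inner products and norms are taken over sites. By construction, $I\|\theta\|^2\ge2\tau_\theta$ for every cone and forecast.

Every footprint has size $O(\log n)$. For forecasts this follows from $|S|\le M$ and $L(S)\le L_0$. For a cone with deadline $t$, inequality (1) gives $|\mathcal N_v(\alpha t)|\le Kf_v^\alpha(t-1)=O(\log n)$.

**Lemma 3.** *Condition on the cascade, and let $\theta$ be a cone or a forecast.*

1. *If $\langle\theta,x\rangle=0$, then $\theta$ fires with probability at most $e^{-\tau_\theta}$.*
2. *If $\langle\theta,x\rangle\ge\frac78\|\theta\|^2$, then $\theta$ fires with probability at least $1-64/\tau_\theta$.*

*Proof.* The summands of $Z_\theta$ are independent. A summand vanishes unless $Y'\ne0$, an event of probability $p/2$. On that event it equals
$$\delta\theta(Y'+\delta)-\delta^2\theta^2/2,$$
where $Y'\in\{-1,1\}$ has conditional mean $(2x-1)\delta$.

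When $x=0$, Hoeffding's lemma shows that the exponential of the summand has mean at most 1. So $\mathbb Ee^{Z_\theta}\le1$ in the first case, and Markov's inequality applies.

In general, the summand has mean $I(\theta x-\theta^2/4)$. It is bounded by $2\delta\theta$ in absolute value, so its variance is at most $2I\theta^2$. In the second case we get $\mathbb EZ_\theta\ge\frac58I\|\theta\|^2$, while $\tau_\theta\le\frac12I\|\theta\|^2$. By Chebyshev's inequality, the failure probability is at most $128/(I\|\theta\|^2)\le64/\tau_\theta$. ∎

**Lemma 4.** *W.h.p., every firing $\theta\in\Theta$ satisfies $V_\theta\cap\mathcal C(t_\theta)\ne\emptyset$.*

*Proof.* If the intersection is empty, then $\langle\theta,x\rangle=0$. By Lemma 3, the probability that such a template fires is at most
$$\sum_{\theta\in\Theta}e^{-\tau_\theta}\le\frac1n+n(1+\log^2n)\sum_{m\ge\log n}(e\Delta)^me^{-\kappa m}=O\Big(\frac{\log^2n}{n}\Big).\qquad∎$$

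**Lemma 5.** *W.h.p., $|\mathcal C(\sigma+L_0+1)|\le M$, and the following templates belong to $\Theta$ and fire: the cone of $v^*$, and the forecasts $(\mathcal C(s),s)$ for $\lceil\sigma\rceil\le s\le\lceil\sigma\rceil+L_0$.*

*Proof.* The size bound follows from (1) and Lemma 1, applied at time $\sigma$.

Since $t_0=o(\Lambda)$, both $f_{v^*}^\alpha(t_0)$ and $|\mathcal N_{v^*}(\beta t_0)|$ are $(\log n)^{o(1)}$. So the deadline of the cone exceeds $t_0$, and on $\mathcal E_h$ so does $\sigma$. Both are $O(\log n)$ on $\mathcal E_h$, by (1). The sets $\mathcal C(s)$ are connected and contain $v^*\in U$. Hence all the listed templates belong to $\Theta$ w.h.p.

For the cone, on $\mathcal E_h$ we have $\langle\theta,x\rangle\ge\|\theta\|^2-f_{v^*}^\alpha(h)=(1-o(1))\|\theta\|^2$.

For a forecast, restart at $s=\lceil\sigma\rceil+i$ with $0\le i\le L_0$ fixed, and put $S=\mathcal C(s)$. For each $w$ in the footprint, fix a shortest path from $S$ to $w$. Let $x'(w,s+j)$ indicate that its fresh weight is at most $j$. Then $x'\le x$. Comparing with edges of rate $\lambda_{\min}$ gives $\mathbb Ex'\ge\theta$, so $\mathbb E\langle\theta,x'\rangle\ge\|\theta\|^2\ge|S|$. There are $O(|S|)$ paths, each meeting $O(1)$ others, so $\mathrm{Var}\langle\theta,x'\rangle=O(|S|)$. It follows that $\langle\theta,x\rangle\ge\frac78\|\theta\|^2$ with probability $1-O(1/\log n)$.

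These $O(1)$ templates are determined by the cascade, so Lemma 3 applies to each of them. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

Lemma 5 proves Item 1 for $s\le\lceil\sigma\rceil+L_0$. In particular, w.h.p. some template fires,
$$t_0\le T\le\lceil\sigma\rceil+L_0,\qquad\text{and}\qquad|\mathcal C(T)|\le M.\tag{3}$$
Item 1 for larger $s$ follows from (3).

**Lemma 6.** *W.h.p., $|\mathcal C(T)|\le\exp(K\log^2(e/I))\log n$.*

*Proof.* Put $s_0=\lceil\sigma\rceil$. By Lemma 1 and a union bound over $O(1)$ pairs of times, w.h.p. $|\mathcal C(s_0)|\le K\log n$ and
$$|\mathcal C(s+u)|\le11|\mathcal N_{\mathcal C(s)}(\beta u)|\tag{4}$$
for all integers $s_0\le s\le s+u\le s_0+L_0$. Assume these bounds and Item 1. If $T\le s_0$, we are done.

Otherwise, take an integer $s$ with $s_0\le s<T$, and put $S=\mathcal C(s)$ and $d=T-s$. Item 1 gives $L(S)\ge d$, so $I\Psi_S(d-1)<2\kappa|S|$. Markov's inequality for a sum of exponentials shows that $\pi_S(w,j)\ge1/2$ whenever $\mathrm{dist}(w,S)\le\lambda_{\min}j/2$. Consequently
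$$|\mathcal N_S(\lambda_{\min}(d-1)/2)|\le4\Psi_S(d-1)\le8\kappa|S|/I.\tag{5}$$

Let $\nu=\lambda_{\min}/(2\beta)<1$ and $u=\lfloor\nu(d-1)\rfloor+1$. Then $\nu d/2\le u\le d$ and $\beta u\le\lambda_{\min}(d-1)/2+\beta$. Combining (1), (4) and (5) gives
$$|\mathcal C(s+u)|\le(K/I)\,|\mathcal C(s)|.$$
Replacing $s$ by $s+u$ multiplies the integer $T-s$ by at most $1-\nu/2$. Starting from $s_0$, we therefore reach $T$ in at most $1+(2/\nu)\log L_0\le K\log(e/I)$ steps. Each step multiplies the size by at most $K/I$, which proves the lemma. ∎

**Lemma 7.** *W.h.p., $\mathcal C(T-h)\subseteq D_0\subseteq\mathcal N_{\mathcal C(T)}(k)$.*

*Proof.* Put $q=\exp(-p^2\delta^2kh/32)$. Since $kh\ge\Lambda\log\Lambda$, we have $q\,e^{O(\Lambda)}\to0$.

*First inclusion.* Condition on the cascade. At an infected site, $Y''$ has mean $p\delta/2$. By Hoeffding's inequality, a block inside $\mathcal C(t-h)$ fails to be positive at time $t$ with probability at most $q$. Consider all times $h\le t\le\log^2n$ with $|\mathcal C(t-h)|\le M$, and all such blocks. There are at most $M(e\Delta)^k\log^2n=e^{O(\Lambda)}$ pairs, so w.h.p. none fails.

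On $\mathcal E_h$, the connected set $\mathcal C(T-h)$ has at least $\alpha(t_0-h)\ge k$ vertices. It is therefore a union of blocks, and by (3) it lies in one component of $D$. Lemmas 4 and 2 show that $V_{\widehat\theta}$ contains a vertex within distance $r$ of $\mathcal C(T-h)$. So that component belongs to $D_0$.

*Second inclusion.* Condition on the cascade and on all of $Y'$. This fixes $T$, $\widehat\theta$ and the region
$$\mathcal R=\mathcal N_{V_{\widehat\theta}\cup\mathcal C(T)}(r),$$
which has size $e^{O(\Lambda)}$ when (3) holds. The values of $Y''$ remain independent. At a healthy site their conditional mean is nonpositive: $Y''=0$ if $Y'\ne0$, and otherwise $-1$ is more likely than $+1$. So a block disjoint from $\mathcal C(T)$ is positive with probability at most $q$. W.h.p., then, every positive block that meets $\mathcal R$ also meets $\mathcal C(T)$.

On this event, each vertex of $D\cap\mathcal R$ is within distance $k-1$ of $\mathcal C(T)$, and all its neighbors lie in $\mathcal R$. A component of $D$ that meets $\mathcal R$ therefore stays inside $\mathcal N_{\mathcal C(T)}(k)$. ∎

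*Proof of Theorem 1.* Item 1 was proved above, and Item 3 is Lemma 6. By Lemma 7, $v^*\in D_0\cap U$, and on $\mathcal E_h$ every vertex of $D_0$ is within distance $\beta T+k$ of $v^*$. Since $k\le\alpha t_0\le\alpha T$, Item 2 follows. Lemmas 2 and 7 give
$$\mathcal C(T)\subseteq\mathcal N_{\mathcal C(T-h)}(r)\subseteq\widehat{\mathcal C}\subseteq\mathcal N_{\mathcal C(T)}(r+k).$$
As $r+k\sim\rho_n$, Item 4 follows from (1) and (3). ∎

*Proof of Corollary 1.* The shape theorem [12, Chapter 2] provides a compact convex set $\mathcal B$, with the origin in its interior, such that for each $\eta>0$, almost surely,
$$(1-\eta)t\mathcal B\cap\mathbb Z^\ell\subseteq\mathcal C(t)-v^*\subseteq(1+\eta)t\mathcal B\quad\text{for all large }t.$$
Since $T\ge t_0\gg\rho_n$, Item 4 places both $\mathcal C(T)-v^*$ and $\widehat{\mathcal C}-v^*$ between $(1-\eta)T\mathcal B\cap\mathbb Z^\ell$ and $(1+2\eta)T\mathcal B$ w.h.p. Count lattice points and let $\eta\to0$. ∎

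## Appendix D. Proof of Theorem 2

### A. A change of measure

Let $\chi=I/(\epsilon(1-\epsilon))\le2I/\epsilon_0$ be the $\chi^2$-divergence of $Q^+$ from $Q^-$. The next lemma adapts the second-moment method of [9], and it holds on any graph.

**Lemma 8.** *Let $v^*$ be uniform on $U$. Let $\mathcal H$ be information about the source and the edge variables that determines $v^*$ and a finite time $t$. Take two conditionally independent copies of the cascade given $\mathcal H$. Let $\Omega$ count the sites $(w,j)$ with $j\le t$ that are infected in both. Then every procedure satisfies*
$$\mathbb P(\text{it locates the cascade and }T\le t)\le n^{-1/8}+\mathbb P\big(\mathbb E[e^{\chi\Omega}\mid\mathcal H]>n^{1/4}\big).$$

*Proof.* Let $\mathbb P_0$ be the law under which all observations are independent with law $Q^-$. Put $\mathcal A_v=\{T<\infty,\ v\in\widehat{\mathcal C},\ |\widehat{\mathcal C}|\le\sqrt n\}$. Then $\sum_{v\in U}\mathbb P_0(\mathcal A_v)\le\sqrt n$.

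Given $\mathcal H$, the data up to time $t$ have a density with respect to $\mathbb P_0$. It is the conditional average, over cascades, of the product of $Q^+(Y)/Q^-(Y)$ over infected sites. Its second moment under $\mathbb P_0$ is $\mathbb E[(1+\chi)^\Omega\mid\mathcal H]$. When this is at most $n^{1/4}$ and $v^*=v$, the Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal A_v,\ T\le t\mid\mathcal H)\le n^{1/8}\,\mathbb P_0(\mathcal A_v)^{1/2}.$$
By Jensen's inequality, the average of the right side over $v\in U$ is at most $n^{-1/8}$. ∎

### B. The overlap of two cascades

Put
$$b=\Delta-1,\qquad a=\lambda(\sqrt b-1),\qquad\omega(z)=\frac{e^{az}}{\sqrt{2+az}}\quad(z\ge0).$$
We have $e^{2aL_*}=J$ and $\log(e/I)\le2+\log J\le2\log(e/I)$. Together with differentiation, this gives
$$(\log\omega)'\ge\frac{3a}4,\qquad\frac1{\sqrt2}\le I\,\omega(2L_*)\le1.\tag{6}$$

Consider the rooted tree in which every vertex has $b$ children. Let $t_w,t_w'$ be the passage times from the root to $w$ under two independent families of $\mathrm{Exp}(\lambda)$ weights. Define
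$$\psi(u,u')=(1+\min(u,u'))\mathbf 1\{u,u'\ge0\},\qquad\Phi(u,u')=\sum_w\psi(u-t_w,u'-t'_w).$$
If both cascades start together and run for time $L$, they share at most $\Phi(L,L)$ infected sites.

**Lemma 9.** *There is $c>0$ such that $\mathbb Ee^{\chi\Phi(L,L)}\le e$ whenever $L\ge0$ and $\chi\,\omega(2L)\le c$.*

*Proof.* Write $\phi=\mathbb E\Phi$ and $\bar\omega(u,u')=\omega(u+u')\mathbf 1\{u,u'\ge0\}$.

*The mean.* We first show that $\phi\le K_1\bar\omega$ for a constant $K_1$. Let $\Gamma_0=0$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate $\lambda+a=\sqrt b\,\lambda$. For $u\ge0$, put
$$q_i(u)=\mathbb E\big[e^{-a(u-\Gamma_i)/2};\ \Gamma_i\le u\big].$$
For $w$ at depth $i$, the law of $t_w$ has density $b^{-i/2}e^{ay}$ with respect to that of $\Gamma_i$. Using $\psi(y,y')\le Ke^{a(y+y')/2}$ for $y,y'\ge0$, we obtain
$$\phi(u,u')\le Ke^{a(u+u')}\sum_{i\ge0}q_i(u)q_i(u').$$
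The Poisson intensity gives $\sum_iq_i(u)\le1+2(\lambda+a)/a$. For $i\ge1$, the density of $\Gamma_i$ at $y$ is
$$(\lambda+a)\,\mathbb P\big(\mathrm{Poi}((\lambda+a)y)=i-1\big)\le K/\sqrt{1+y}.$$
Since also $q_0(u)=e^{-au/2}$, we get $\sup_iq_i(u)\le K/\sqrt{1+u}$. Apply this bound to the larger of $u,u'$, and the bound on the sum to the smaller. This proves $\phi\le K_1\bar\omega$.

*The exponential moment.* For a function $f$ of two variables, let $\mathcal Mf(u,u')=\mathbb Ef(u-X,u'-X')$, where $X,X'$ are independent $\mathrm{Exp}(\lambda)$ variables. Decomposing at the root gives $\phi=\psi+b\mathcal M\phi$. By (6),
$$b\,\mathcal M(\bar\omega^2)\le\nu\,\bar\omega^2,\qquad\nu:=\Big(\frac{\lambda+a}{\lambda+3a/2}\Big)^2<1.$$
Set $K_2=4K_1^2\nu/(1-\nu)$ and $c=\min\{K_1/K_2,\ 1/(2K_1)\}$.

Let $\Phi_d$ be the part of $\Phi$ coming from depths less than $d$, and let $\mu_d=\log\mathbb Ee^{\chi\Phi_d}$. We prove by induction that
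$$\mu_d\le\chi\phi+K_2\chi^2\bar\omega^2\quad\text{on }(-\infty,L]^2.\tag{7}$$
The case $d=0$ is trivial. If (7) holds, the choice of $c$ gives $0\le\mu_d\le2K_1\chi\bar\omega\le1$, so $e^{\mu_d}\le1+\mu_d+\mu_d^2$. The $b$ subtrees of the root are independent, and hence
$$\begin{aligned}\mu_{d+1}&=\chi\psi+b\log\mathcal M(e^{\mu_d})\le\chi\psi+b\,\mathcal M(\mu_d+\mu_d^2)\\&\le\chi\phi+\nu(K_2+4K_1^2)\chi^2\bar\omega^2=\chi\phi+K_2\chi^2\bar\omega^2.\end{aligned}$$
Thus $\mu_d(L,L)\le1$ for all $d$, and monotone convergence finishes the proof. ∎

### C. The stopping time and the infection count

For $\zeta\in(0,1]$, let $\sigma_\zeta$ be the first time at which $|\mathcal C(t)|\ge\zeta\log n$. The number of edges leaving $\mathcal C(t)$ is $(\Delta-2)|\mathcal C(t)|+2$. These edges form a branching process in which each is replaced by $b$ others at rate $\lambda$. Put $g=(b-1)\lambda$. For fixed $\zeta$ and $u\ge0$, the law of large numbers gives, in probability,
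$$\frac{|\mathcal C(\sigma_\zeta+u)|}{\log n}\to\zeta e^{gu},\qquad\text{and hence}\qquad\sigma-\sigma_\zeta\to\frac{\log(1/\zeta)}g.\tag{8}$$
Note that $e^{gL_*}=J^{g/(2a)}=J^\gamma$.

*Proof of Item 1.* If $S$ is connected, at least $|S|b^{i-1}$ vertices lie at distance $i$ from it. With $\mu=\sqrt b\,\lambda L$, we have
$$\Psi_S(L)\ge\frac{|S|}b\sum_{i\le\beta L}b^i\,\mathbb P(\mathrm{Poi}(\lambda L)=i)^2=\frac{|S|}b\,e^{2aL}\sum_{i\le\beta L}\mathbb P(\mathrm{Poi}(\mu)=i)^2.$$
By the inequalities of Markov and Chebyshev, the integers $i\le\beta L$ with $|i-\mu|\le2\sqrt\mu$ carry at least half the mass of $\mathrm{Poi}(\mu)$. There are at most $4\sqrt\mu+1$ of them. Cauchy–Schwarz now gives $\Psi_S(L)\ge c|S|\,\omega(2L)$, so $L(S)\le L_*+K$ by (6). Apply Item 1 of Theorem 1 with $s=\lceil\sigma\rceil$, and then (8). ∎

*Proof of Item 2.* Put $L=\max(L_*-K_3,0)$. By (6), we can choose the constant $K_3$ so that Lemma 9 applies whenever $L>0$. Let $m=\lceil\zeta\log n\rceil$. We use Lemma 8 with $t=\sigma_\zeta+L$, and with $\mathcal H$ the history of the cascade up to time $\sigma_\zeta$.

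The vertices of $\mathcal C(\sigma_\zeta)$ contribute at most
$$m(L+1)+\int_0^{\sigma_\zeta}|\mathcal C(s)|\,ds$$
to $\Omega$. The integral is a sum of $m-1$ independent exponential variables with means at most $1/\lambda$. So it is at most $2m/\lambda$ w.h.p.

The rest of $G$ consists of at most $\Delta m$ rooted trees, which contribute nothing if $L=0$. If $L>0$, advance the infection of their roots to time $\sigma_\zeta$. This bounds their contributions by independent copies of $\Phi(L,L)$. Since $\chi(L+1)\le K$, Lemma 9 gives, w.h.p.,
$$\log\mathbb E[e^{\chi\Omega}\mid\mathcal H]\le\chi m(L+1+2/\lambda)+\Delta m\le Km.$$
For a small constant $\zeta$, independent of $I$, this is at most $\frac14\log n$. So w.h.p. the procedure either fails to locate the cascade or has $T>\sigma_\zeta+L$. Both assertions now follow from (8). ∎

### D. The size of the quarantine set

*Proof of Item 3.* Let $\mathcal A$ be the event in Item 3. For large $n$, it implies that the cascade is located and that $|\mathcal C(T)|\le\log^2n$. By Item 2, (8) and Proposition 1, outside an event of probability $o(1)$ it also implies
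$$|\mathcal C(T-1)|\ge c\log n,\qquad1\le T\le\log^3n.$$
Fix an integer $t$ in this range. Condition on the cascade up to time $t-1$, and assume that $S=\mathcal C(t-1)$ has at least $c\log n$ vertices. It suffices to show that $\mathcal A\cap\{T=t\}$ has conditional probability $o(\log^{-3}n)$.

At least $|S|$ rooted trees hang from $S$. For each of them, consider the pair consisting of its infected set at time $t$ and its observations at time $t$. These pairs are independent of one another and of all other data up to time $t$.

Put $R=\lceil(1-\eta/2)\rho_n\rceil$. The infected set of one hanging tree is empty with probability $e^{-\lambda}$. Let $P$ be one of its $b^{R-1}$ downward paths with $R$ vertices starting at its root. The infected set equals $P$ if the $R$ edges leading from $S$ along $P$ have total fresh weight at most 1, and the at most $bR$ other edges leaving $P$ each have weight above 1. Moreover $Q^+\ge\epsilon Q^-$ pointwise. So the law of the pair dominates the product of two measures:

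- a measure on infected sets, which gives mass $e^{-\lambda}$ to the empty set and, to each $P$, mass
$$q=e^{-\lambda(1+bR)}\frac{(\lambda\epsilon)^R}{R!}=(\log n)^{-1+\eta/2+o(1)};$$
- the law of the observations on a fully healthy tree.

Write the law of the pair as a mixture having this product as one component. Call a tree *silent* if its pair is drawn from that component. Trees are silent independently, each with probability at least $e^{-\lambda}$. So the number $N$ of silent trees is at least $e^{-\lambda}|S|/2$, except with probability $n^{-c}$.

Now condition also on which trees are silent, on all data up to time $t$, and on the randomness of the procedure. This decides whether $T=t$, and if so it fixes $\widehat{\mathcal C}$. The infected sets of the silent trees are still independent, and each equals any given $P$ with probability at least $q$.

These paths have $Nb^{R-1}$ distinct endpoints in total. If $|\widehat{\mathcal C}|\le b^{(1-\eta)\rho_n}\log n$, then for large $n$ at least half of them lie outside $\widehat{\mathcal C}$. The probability that none of those is infected is at most
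$$\exp(-qNb^{R-1}/2)\le\exp\big(-(\log n)^{\eta/3}\big).$$
This bound and $n^{-c}$ are both $o(\log^{-3}n)$. ∎

## Appendix E. Proof of Theorem 3

We build a tree whose branching accelerates, and we hide a fast subtree in it. An expander then starts many copies of this tree at nearly the same time. Throughout, $A$ is a large integer of order $\log(1/I)$, specified in (9).

### A. The gadget

Take a complete binary tree of depth $A^2$, and call its vertices *nodes*. Replace each edge between generations $i-1$ and $i$ by a path, called a *link*, of length
$$\ell_i=2^{3A-\lceil i/A\rceil}\in[4^A,\ 8^A/2].$$
The resulting *gadget* has at most $2^{A^2+3A}$ vertices. Let $R_i=\sum_{i'>i}\ell_{i'}$. Then $R_0\le A8^A$, and $R_{i+A}\le R_i/2$ whenever $i+A\le A^2$.

Choose a random subtree $H$ of nodes, starting from the root. In generations divisible by 3, keep both children of each kept node. In other generations, keep one uniformly chosen child of each kept node, independently. Links ending in $H$ get rate $\lambda_{\max}$, and all other links get rate $\lambda_{\min}$. The subtree $H$ has $2^{\lfloor A^2/3\rfloor}$ leaves.

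Let $H'$ be an independent copy of $H$. Viewed every third generation, $H\cap H'$ is a branching process with two offspring with probability $1/4$, and none otherwise. It is subcritical with bounded offspring, so its total size has an exponential tail. Hence $\mathbb Ee^{c_0|H\cap H'|}\le e$ for an absolute constant $c_0>0$.

Fix an integer $j\ge1$ with $(1-2^{-j})\lambda_{\max}>\lambda_{\min}$. Let $A$ be the largest integer satisfying
$$2^{(j+7)A}\cdot2I/\epsilon_0\le c_0.\tag{9}$$
If $I_0$ is small, then $A$ is as large as we need and $A\ge c\log(1/I)$.

Write the edge weights as $\xi_e/\lambda_e$, where the $\xi_e$ are independent $\mathrm{Exp}(1)$ variables, independent of the rates. Call a gadget *regular* if, on every link, $\sum_e\xi_e$ differs from the length of the link by at most $4^A/A^2$. By Bernstein's inequality,
$$\mathbb P(\text{not regular})\le2^{A^2+2}\exp(-c2^A/A^4)\le\exp(-2^{A/2}).\tag{10}$$
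In a regular gadget, the passage time from the root to any node is within $4^A/\lambda_{\min}$ of its mean given $H$. So all of $H$ is infected within time
$$t_*=R_0/\lambda_{\max}+4^A/\lambda_{\min}$$
of the infection of the root.

**Lemma 10.** *Fix regular values of $\xi$. Start two cascades together at the root, with rates given by $H$ and $H'$, and run them for time at most $t_*+4^A$. The number $\Omega_1$ of sites infected in both satisfies $\mathbb Ee^{\chi\Omega_1}\le e$.*

*Proof.* Consider a node in generation $i+jA$ whose last ancestor in $H$ is in generation $i$. Then $R_i\ge A4^A$, and the passage time to this node is at least
$$\frac{R_0-R_i}{\lambda_{\max}}+\frac{(1-2^{-j})R_i}{\lambda_{\min}}-\frac{4^A}{\lambda_{\min}}\ \ge\ \frac{R_0}{\lambda_{\max}}+cA4^A-\frac{4^A}{\lambda_{\min}}\ >\ t_*+4^A.$$
So every node infected in the first cascade lies fewer than $jA$ generations below a node of $H$. The same holds for the second cascade and $H'$. If a node is infected in both, the higher of these two ancestors belongs to $H\cap H'$. Therefore at most $2^{jA}|H\cap H'|$ nodes are infected in both.

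Every other commonly infected vertex lies on a link directly below such a node. Each such node thus accounts for at most $8^A$ vertices. Each vertex contributes at most $t_*+4^A+1\le16^A$ sites. Hence $\Omega_1\le2^{(j+7)A}|H\cap H'|$, and (9) finishes the proof. ∎

### B. The graph

Let $m$ be the largest multiple of 8 not exceeding $I^2\log n$. For large $n$ there is a cubic graph on $m/4$ vertices whose edge expansion is at least an absolute constant [13]. Subdivide each of its edges once, and attach a leaf to each new vertex. This *base* has $m$ vertices, of which $3m/8$ are leaves. These operations change the expansion by at most a constant factor. So every set of $i\le7m/8$ base vertices has at least $ci$ boundary edges.

Declare one leaf a candidate, and make every other leaf the root of its own gadget. Take $n$ copies of this graph, and let $U$ be the set of their candidates. Join the $i$th candidate to the $i$th vertex of an infinite ray by a path of length $n$. The result is infinite and connected, with maximum degree 3. The subtrees $H$ are independent across gadgets, and all edges outside gadgets have rate $\lambda_{\max}$.

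The infection of the base containing $v^*$ is not affected by the rest of the graph. Let $s_i$ be the time of its $i$th infection, and put $s_*=s_{7m/8}$. For $i<7m/8$, given the past, $s_{i+1}-s_i$ is exponential with rate at least $4c_1i$, for a constant $c_1>0$. Therefore
$$\mathbb Ee^{c_1(s_*-s_i)}\le\prod_{l=i}^m\Big(1-\frac1{4l}\Big)^{-1}\le\sqrt{em/i}.$$
In particular $s_*=O(\log m)$ w.h.p. For a vertex $w$ of this base, let $y_w$ be the time for which it has been infected at $s_*$, with $y_w=0$ if it is still healthy. Summing over $i$ gives
$$\mathbb E\sum_we^{c_1y_w}\le4m.\tag{11}$$

### C. Completing the proof

Put $t=s_*+t_*$. At least $m/4-1$ gadget roots are infected by time $s_*$. By (10) and the independence of the gadgets, w.h.p. at least $m/10$ of these gadgets are regular. So, w.h.p.,
$$|\mathcal C(t)|\ge2^{\lfloor A^2/3\rfloor}\,m/10>e^{c\log^2(1/I)}\log n.\tag{12}$$

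Apply Lemma 8 with $\mathcal H$ generated by $v^*$ and all the $\xi_e$. This determines $t$ and leaves only the independent subtrees $H$ random. W.h.p., the infection advances only $O(\log m)$ steps along the connecting path by time $t$. It then reaches no other copy, and the path contributes $O(\log^2m)=o(\log n)$ to $\Omega$. The rest of $\log\mathbb E[e^{\chi\Omega}\mid\mathcal H]$ is bounded by the sum $\Xi$ of three terms.

1. *Regular gadgets whose root $w$ has $y_w\le4^A$.* By Lemma 10, these contribute at most $m$ in total.
2. *The base.* It contributes at most $\chi\sum_w(y_w+t_*+1)$. By (9) and (11), this has mean at most $Km$.
3. *The remaining gadgets.* One with root $w$ contributes at most $\chi\,2^{A^2+3A}(y_w+t_*+1)$. Regularity is independent of $y_w$. So (10) and (11) bound the mean of the total by
$$K\,2^{A^2+3A}\,16^A\big(e^{-2^{A/2}}+e^{-c_14^A/2}\big)\,m\le m.$$

Thus $\mathbb E\Xi\le KI^2\log n$, and Markov's inequality gives $\mathbb P(\Xi>\frac15\log n)\le KI^2$. By Lemma 8, any procedure locates the cascade by time $t$ with probability at most $KI^2+o(1)$. If it stops after time $t$, then (12) bounds $|\mathcal C(T)|$ from below, outside an event of probability $o(1)$. The event in Theorem 3 therefore has probability at most $KI^2+o(1)$. This is at most $I$ when $I_0$ is small and $n$ is large. ∎
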